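\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\def\E{{\rm E}}
\def\Pr{{\rm P}}
\def\op{{\rm op}}
\def\mP{\mathcal{P}}
\def\mM{\mathcal{M}}
\def\mL{\mathcal{L}}
\def\mG{\mathcal{G}}
\def\mD{\mathcal{D}}
\def\sgn{\operatorname{sgn}}

\title{\bf How Many Subsamples Does Subbagging Variable Selection Need?\\[4pt]
\large Minimax Exponents for Voting and Averaging in Sparse Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article determines how weak a signal can be selected by counting votes over $m$ random subsamples of size $k$ from $N$ observations, when the base selector and the nonrandom cutoff are both chosen optimally. We study sparse linear regression with $p$ sub-Gaussian covariates, whose unknown covariance matrix is well conditioned and has a sparse inverse. The sparsity diverges and is $N^{o(1)}$, $k$ is a positive power of $N$, and $p$ and $m$ are at most polynomial in $N$. The permitted error probability is $o(1/m)$ and at least $\exp(-N^{o(1)})$. Up to a factor $N^{o(1)}$, the squared minimax signal strength is $\Psi(\sqrt m)$, where
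\[
\Psi(u)=\min_{d=0,1,\ldots}\left\{\frac1{k^{d+2}}+\frac{(1+p/k)^d}{uk}+\frac{(1+p/N)^d}{N}\right\}.
\]
Up to such a factor, the minimax coordinatewise mean squared error of an average of subsample estimators is $\Psi(m)$. Voting therefore needs the square of the number of subsamples that averaging needs. For $p\le N$, sufficiently many overlapping subsamples recover the full sample exponent with $k$ an arbitrarily small power of $N$. For $p\ge N^{1+\epsilon}$ and $k\le N^{1/2-\epsilon}$, no polynomial number of subsamples does so. Aggregating quadratic losses incurs neither cost.
\end{abstract}

\noindent{\it Keywords:} Majority Voting, Minimax Lower Bound, Selection Consistency, Stability Selection, Subsample Aggregation.

\section{Introduction}

When a dataset is too large for the memory of a computer, a natural remedy is to analyze many small random subsamples and combine the results. This is known as subbagging \citep{by02}. Its cost is governed by two numbers: the subsample size $k$, which sets the memory, and the number of subsamples $m$, which sets the time. For estimation in fixed dimension, \citet{zou21} showed that a simple average has the full sample rate if $k\gg\sqrt N$ and $m\gtrsim N/k$, and they relaxed the first condition by bias correction.

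For variable selection, the usual way to combine subsamples is to vote. A base selector is run on each subsample, and a variable is retained if its selection frequency reaches a cutoff. Versions of this idea include intersection \citep{bach08}, stability selection \citep{mb10,ss13,bdb16} and majority voting \citep{cx14,wpd14}. Its theory consists mostly of error bounds and of sufficient conditions for particular selectors. For example, \citet{fn23} showed that votes based on the debiased LASSO can succeed when each subsample alone fails.

Recently, \citet{llz25} argued against combining selected sets, in part because the cutoff is arbitrary and guarantees are scarce. They aggregated quadratic approximations of the subsample losses instead, and proved selection consistency for a fixed number $p$ of covariates, fixed signals and $k\gg\sqrt N$. Their argument raises a question that a study of particular selectors cannot settle. Is voting intrinsically weaker, or would the right selector and cutoff make it just as good? More generally, which pairs $(k,m)$ allow subbagging to detect what the full sample detects?

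In this article, we answer these questions for linear regression, up to factors $N^{o(1)}$. We assume sub-Gaussian observations, an unknown well-conditioned covariance matrix with sparse inverse, slowly diverging sparsity, and polynomial growth of $k$, $p$ and $m$. Theorem~\ref{t:vote} gives the minimax signal strength over all base selectors and all nonrandom cutoffs, at error probabilities that are $o(1/m)$ and at least $\exp(-N^{o(1)})$. Theorem~\ref{t:avg} gives the minimax risk over all averages of subsample estimators. Table~\ref{tb} lists the resulting numbers of subsamples. The necessity of order $(N/k)^2$ votes is also proved at a constant error probability and in every dimension (Theorem~\ref{t:const}).

\begin{table}[h]
\centering
\caption{The number of subsamples that is necessary and sufficient for the full sample exponent under Conditions (C1) -- (C5), up to $N^{o(1)}$. Here $k=N^{\kappa+o(1)}$, $p=N^{\nu+o(1)}$ and $d=\lceil1/\kappa\rceil-2$.}\label{tb}
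\medskip
\begin{tabular}{lccc}
\toprule
Aggregated object & $\kappa\ge1/2$ & $\kappa<1/2$, $\nu\le1$ & $\kappa<1/2$, $\nu>1$\\
\midrule
Quadratic losses & $N/k$ & $N/k$ & $N/k$\\
Estimators & $N/k$ & $(N/k)(1+p/k)^d$ & no polynomial suffices\\
Votes & $(N/k)^2$ & $(N/k)^2(1+p/k)^{2d}$ & no polynomial suffices\\
\bottomrule
\end{tabular}
\end{table}

The closest earlier results concern disjoint subsamples. \citet{lee17} and \citet{battey18} averaged debiased LASSO estimators and reached the full sample rate when $k$ exceeds $\sqrt N$, apart from sparsity and logarithmic factors. This corresponds to the term $d=0$ of $\Psi(m)$. Our results show when that condition on $k$ can be removed, and at what price. A square-root loss from combining tests without their directions is known for independent studies \citep{svv23}. Here the subsamples overlap, and each observation may be reused polynomially many times.

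The lower bounds, which are the main part of the work, are obtained in two steps.

Step 1: We connect a covariate to the response by chains of $d$ weakly correlated covariates, hidden at random positions. One chain conceals the sign of a coefficient from a subsample. Two chains that either cancel or reinforce each other conceal whether the coefficient is zero, and the divergence is then squared. This gives the second term of $\Psi$.

Step 2: We use many chains with matched moments. On any $k$ observations, the resulting null model agrees to an arbitrarily high order with a slight reweighting of the alternative. Polynomially many subsamples cannot resolve the difference. This gives the third term of $\Psi$.

Hidden confounders with $d=1$ appear in \citet{cg17}. We also draw on bias--variance inequalities \citep{ds23} and moment matching \citep{lns99}, and the reweighting is similar in spirit to pseudo-calibration \citep{barak19}.

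The article proceeds as follows. Section~\ref{s:method} defines the aggregation rules and constructs an optimal selector. Section~\ref{s:theory} states the results, and Section~\ref{s:con} concludes. The conditions and all proofs are in the appendices.

\section{Subbagging by Voting and Averaging}\label{s:method}

Let $\mD=\{z_i=(y_i,x_i^\top)^\top:i=1,\ldots,N\}$ be the full sample, consisting of independent copies of $z=(y,x^\top)^\top$ with $x\in\mathbb R^p$. Write $\Sigma=\E xx^\top$, $\Theta=\Sigma^{-1}$ and $\gamma=\E xy$. The regression coefficient vector is $\beta=\Theta\gamma$, and the true model is $\mM_T=\{j:\beta_j\ne0\}$. Let $\mP$ be the class of distributions satisfying Conditions (C1) -- (C3) in Appendix~\ref{a:cond}, with sparsity $s$. Let $\mP(a)$ be the subclass in which $|\beta_j|\ge a$ for all $j\in\mM_T$.

As in \citet{llz25}, the subsamples $I_1,\ldots,I_m$ are independent and uniform among the subsets of $\{1,\ldots,N\}$ of size $k$. A \emph{base selector} is any measurable, possibly randomized, map from a subsample $I$ and its observations to a set $\widehat\mM_I\subset\{1,\ldots,p\}$. Its randomization is independent across subsamples. A \emph{voting rule} consists of a base selector and nonrandom cutoffs $\tau_1,\ldots,\tau_p$, and returns
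\[
\widehat\mM=\Big\{j:\frac1m\sum_{l=1}^m1\{j\in\widehat\mM_{I_l}\}\ge\tau_j\Big\}.
\]
Union, intersection and majority voting are special cases. For an error probability $\eta$, define
\[
a_{\rm vote}=\inf\Big\{a>0:\text{some voting rule has }\sup_{\mP(a)}\Pr(\widehat\mM\ne\mM_T)\le\eta\Big\}.
\]
Similarly, for arbitrary, possibly randomized, subsample estimators $T_I\in\mathbb R^p$, define
\[
R_{\rm avg}=\inf_T\,\sup_{\mP}\,\max_j\E(\bar T_j-\beta_j)^2,\qquad \bar T=\frac1m\sum_{l=1}^mT_{I_l}.
\]

We next describe rules that attain both limits. Fix an integer $d\ge0$. Split the subsample at random into $2d+4$ blocks of size $\lfloor k/(2d+4)\rfloor$, numbered from $0$, and discard any remainder. Let $(\widehat\Sigma_t,\widehat\gamma_t)$ be the sample version of $(\Sigma,\gamma)$ in block $t$. From block $0$, compute sparse pilot estimators $b^{(0)}$ and $\widehat\Theta$ by the linear programs of Lemma~\ref{l:pilot}. Then set
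\begin{equation}\label{e:iter}
b^{(t)}=b^{(t-1)}+\widehat\Theta\big(\widehat\gamma_t-\widehat\Sigma_tb^{(t-1)}\big),\quad t=1,\ldots,d+1,\qquad T=b^{(d+1)}.
\end{equation}
For $d=0$, this is the debiasing step of \citet{zz14} and \citet{vdg14}. The further steps are higher-order corrections of the kind used by \citet{robins08}, \citet{kv18} and \citet{ck26}. Each step multiplies the bias bound by about $k^{-1/2}$ and the variance bound by about $1+p/k$. After averaging over all possible subsamples, the latter factor is only $1+p/N$. This is why overlap helps.

To obtain a base selector, compute a second copy $T'$ from the other $d+2$ blocks. Draw independent uniform variables $\upsilon_j,\upsilon_j'$ on $[-1,1]$, and put
\begin{equation}\label{e:sel}
\widehat\mM_I=\big\{j:\sgn(T_j+B\upsilon_j)=\sgn(T_j'+B\upsilon_j')\big\},
\end{equation}
where $B$ is specified in Appendix~\ref{a:up}. Agreement of signs across two halves also underlies the mirror statistics of \citet{dai23}. Here the selection frequency of a weak variable is close to $1/2+\beta_j^2/(2B^2)$. A further coin toss moves the dividing frequency to any prescribed cutoff.

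\section{Theoretical Results}\label{s:theory}

\subsection{Minimax Rates for Voting and Averaging}

For positive sequences, write $f\doteq g$ if $\log(f/g)=o(\log N)$. For $u\ge1$, let
\begin{equation}\label{e:psi}
v_d(u)=\frac{(1+p/k)^d}{uk}+\frac{(1+p/N)^d}{N},\qquad
\Psi(u)=\min_{d=0,1,\ldots}\big\{k^{-(d+2)}+v_d(u)\big\}.
\end{equation}

\begin{theorem}\label{t:vote}
Under Conditions (C1) -- (C5) in Appendix~\ref{a:cond},
\[
a_{\rm vote}^2\doteq\Psi(\sqrt m).
\]
For every fixed $\tau\in(0,1)$, this rate is attained by a voting rule with $\tau_1=\cdots=\tau_p=\tau$.
\end{theorem}

\begin{theorem}\label{t:avg}
Under Conditions (C1) -- (C4),
\[
R_{\rm avg}\doteq\Psi(m),
\]
and this rate is attained by averaging the estimator (\ref{e:iter}) for a suitable $d$.
\end{theorem}

The three terms of $\Psi$ are the squared bias of a subsample estimator, the Monte Carlo error, and the sampling error that remains as $m\to\infty$. When $p\le k$, the formula reduces to $\Psi(m)\doteq1/(mk)+1/N$, in agreement with the variance inflation found by \citet{zou21} and \citet{llz25}. In every regime, $m$ votes are worth $\sqrt m$ estimators. The value of a fixed cutoff has no effect on the exponent, provided that the selector is matched to it.

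We compare these limits with the aggregation of losses. For squared error, the subbagging loss of \citet{llz25} equals $2(b^\top\bar\Sigma b-2b^\top\bar\gamma)$ plus a constant, where $(\bar\Sigma,\bar\gamma)$ is the average of the subsample moments. This remains true for $k<p$, with any choice of subsample minimizers. Define $a_{\rm quad}$ in the same way as $a_{\rm vote}$, allowing all rules based on $(\bar\Sigma,\bar\gamma)$. The following benchmark uses standard arguments.

\begin{proposition}\label{p:quad}
Under Conditions (C1) -- (C5), $a_{\rm quad}^2\doteq1/(mk)+1/N$.
\end{proposition}

\subsection{The Required Number of Subsamples}

The full sample rate for the squared signal strength and for the risk is $N^{-1+o(1)}$. The next result says when subbagging achieves it.

\begin{corollary}\label{c}
Assume (C1) -- (C5), so that $k=N^{\kappa+o(1)}$, $p=N^{\nu+o(1)}$ and $m=N^{\mu+o(1)}$. Put $d=(\lceil1/\kappa\rceil-2)_+$ and $\mu_*=1-\kappa+d(\nu-\kappa)_+$.

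(1) If $\kappa\ge1/2$ or $\nu\le1$, then $R_{\rm avg}\doteq1/N$ if and only if $\mu\ge\mu_*$, and $a_{\rm vote}^2\doteq1/N$ if and only if $\mu\ge2\mu_*$.

(2) If $\kappa<1/2$ and $\nu>1$, then neither relation holds for any $\mu<\infty$.
\end{corollary}

Indeed, for $\theta\in\{1/2,1\}$, the limit of $-\log\Psi(m^\theta)/\log N$ is
\[
\max_{d\ge0}\min\big\{\kappa(d+2),\ \theta\mu+\kappa-d(\nu-\kappa)_+,\ 1-d(\nu-1)_+\big\},
\]
and the corollary lists the cases in which it equals $1$.

For the choice $k=N^{3/4}$ used by \citet{llz25}, aggregating losses needs $N^{1/4}$ subsamples, while voting needs $N^{1/2}$. For $k=N^{0.4}$ and $p=N^{0.6}$, losses, estimators and votes need $N^{0.6}$, $N^{0.8}$ and $N^{1.6}$ subsamples, respectively. The last two numbers exceed $N/k$, so the subsamples have to overlap.

Condition (C5) requires $m\eta\to0$. The basic quadratic cost of voting does not depend on this requirement, nor on high dimensionality.

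\begin{theorem}\label{t:const}
Let $p,s\ge1$, $1\le k\le N$ and $0<a\le1$ be arbitrary. If a voting rule has $\sup_{\mP(a)}\Pr(\widehat\mM\ne\mM_T)\le1/8$, then
\[
m\ge\frac1{60}\min\Big\{\Big(\frac N{2k}\Big)^2,\ \frac1{k^2a^4}\Big\}.
\]
\end{theorem}

\begin{remark}
No symmetry, stability or computational restriction is placed on the base selector. In Theorem~\ref{t:const}, the square arises because the selection frequency must rise for both signs of $\beta_j$, so only its second-order variation is useful.
\end{remark}

\section{Conclusion}\label{s:con}

We have found the minimax exponents of subsample voting and subsample averaging in linear regression with a sparse inverse covariance matrix and subpolynomial sparsity. In this setting they confirm the position of \citet{llz25} that quadratic losses are better objects to aggregate than votes, and they measure the difference.

Several questions remain. We do not determine logarithmic factors or the dependence on polynomially large sparsity. The voting lower bounds with $d\ge1$ are proved only for error probability $o(1/m)$. Data-dependent cutoffs, adaptively chosen subsamples, and rules that use the selected sets beyond their frequencies are not covered. For generalized linear models, where the quadratic approximation is itself biased, the comparison may be different.

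\appendix
\section{Technical Conditions}\label{a:cond}

We write $|\cdot|_r$ for vector norms, $\|\cdot\|_\op$ for the operator norm, and $\|\xi\|_q=(\E|\xi|^q)^{1/q}$. Let $K\ge2$ be fixed.

(C1) The vector $z$ has mean zero, and $\|v^\top z\|_q\le K\sqrt q\,|v|_2$ for all $v\in\mathbb R^{p+1}$ and $q\ge2$.

(C2) The smallest eigenvalue of $\Sigma$ is at least $1/K$.

(C3) The vector $\beta$ and every row of $\Theta$ have at most $s$ nonzero entries.

(C4) As $N\to\infty$, we have $k\le N$, $k=N^{\kappa+o(1)}$, $p=N^{\nu+o(1)}$ and $m=N^{\mu+o(1)}$, where $\kappa\in(0,1]$ and $\nu,\mu\in[0,\infty)$. In addition, $s\to\infty$ and $s=N^{o(1)}$.

(C5) The error probability $\eta=\eta_N$ satisfies $m\eta\to0$ and $\log(1/\eta)=N^{o(1)}$.

\noindent Conditions (C1) -- (C3) are customary for debiased estimators \citep{vdg14}. They imply $\|\Sigma\|_\op\le2K^2$ and $|\beta|_2\le K^2$. Condition (C5) holds for $\eta=N^{-\log N}$. Procedures may use $K$ and $s$.

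Below, $c$ and $C$ denote positive constants that may depend on $K$ and on fixed integers such as $d$. Except in the proof of Theorem~\ref{t:const}, $N$ is sufficiently large. We use the following inequality of \citet{rio09}: for martingale differences $\xi_i$ and $q\ge2$,
\begin{equation}\label{e:rio}
\Big\|\sum_i\xi_i\Big\|_q^2\le(q-1)\sum_i\|\xi_i\|_q^2.
\end{equation}

\section{Proofs of the Upper Bounds}\label{a:up}

Put $c_\tau=\min(\tau,1-\tau)$ and $L=c_\tau^{-2}\{\log(1/\eta)+\log^2N\}=N^{o(1)}$. For Theorem~\ref{t:avg}, take $L=\log^2N$, and for Proposition~\ref{p:quad}, take $\tau=1/2$. Since $v_d\ge1/N$ increases in $d$, restricting (\ref{e:psi}) to $d\le\lceil1/\kappa\rceil$ changes $\Psi$ by at most a factor $2$. It therefore suffices to treat each fixed $d$. By (C1) and (\ref{e:rio}), for all $q\ge2$,
\begin{equation}\label{e:prod}
\Big\|\frac1n\sum_{i=1}^n(v^\top z_i)(w^\top z_i)-\E(v^\top z)(w^\top z)\Big\|_q\le Cq^{3/2}n^{-1/2}|v|_2|w|_2 .
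\end{equation}

The pilots are thresholded versions of the estimators of \citet{ct07} and \citet{cll11}.

\begin{lemma}\label{l:pilot}
Suppose that all entries of $\widehat\Sigma-\Sigma$ and $\widehat\gamma-\gamma$ are at most a known $\omega$ in modulus. From $(\widehat\Sigma,\widehat\gamma)$ one can compute $\widehat\beta$ and $\widehat\Theta$ that vanish wherever $\beta$ and $\Theta$ do, and have entrywise errors at most $Cs\omega$. Consequently, $|\widehat\beta-\beta|_2+\|\widehat\Theta-\Theta\|_\op\le Cs^2\omega$.
\end{lemma}

\begin{proof}
Let $(\theta,\widehat g)$ be $(\beta,\widehat\gamma)$, or a column of $\Theta$ and the corresponding unit vector. Choose $\lambda=C\sqrt s\,\omega\ge(1+|\theta|_1)\omega$. Let $\tilde\theta$ minimize $|\tilde\theta|_1$ subject to $|\widehat\Sigma\tilde\theta-\widehat g|_\infty\le\lambda$. Since $\theta$ is feasible, $|\tilde\theta|_1\le|\theta|_1$. Hence $h=\tilde\theta-\theta$ satisfies $|h|_1\le2\sqrt s|h|_2$ and $|\Sigma h|_\infty\le2\lambda$. It follows that $|h|_2^2/K\le h^\top\Sigma h\le4\sqrt s\lambda|h|_2$.

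Set to zero the entries of $\tilde\theta$ of modulus at most $4K\sqrt s\lambda$. This gives the first assertion. The second follows because each row and column of $\widehat\Theta-\Theta$ has at most $s$ nonzero entries.
\end{proof}

In block $0$, we apply the lemma with $\omega=CL^3/\sqrt k$ and take $b^{(0)}=\widehat\beta$. By (\ref{e:prod}) with $q=2L^2$ and a union bound, its hypothesis fails with probability at most $e^{-L^2}$. We reset both pilots to zero if a program is infeasible, if $|b^{(0)}|_2>2K^2$, or if $\|\widehat\Theta\|_\op>2K$. Let $A={\rm Id}-\widehat\Theta\Sigma$. Then $\delta=\max(\|A\|_\op,|b^{(0)}-\beta|_2)$ is always bounded by $C$, and
\begin{equation}\label{e:delta}
\|\delta^{d+2}\|_L\le(Cs^2L^3/\sqrt k)^{d+2}+Ce^{-L}.
\end{equation}

By permutation symmetry, the blocks of a random subsample can be generated in two stages. First draw a uniform tuple $\mG$ of $2d+4$ disjoint groups of size $\lfloor N/(2d+4)\rfloor$. Then draw one block uniformly from each group, independently. Define
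\[
U=\E(T\mid\mD,\mG),\qquad r(n)=k^{-(d+2)/2}+(1+p/n)^{d/2}n^{-1/2}.
\]

\begin{lemma}\label{l:mom}
There is a nonrandom $\ell=N^{o(1)}$ such that, uniformly over $\mP$ and $j$,
\[
\|T_j-\beta_j\|_L\le\ell\,r(k),\qquad\|U_j-\beta_j\|_L\le\ell\,r(N).
\]
\end{lemma}

\begin{proof}
Run (\ref{e:iter}) with the given pilots and with fresh blocks of any size $n$. The errors $e_t=b^{(t)}-\beta$ satisfy $e_t=Ae_{t-1}+\xi_t$, where
\[
\xi_t=\widehat\Theta\{\widehat\gamma_t-\gamma-(\widehat\Sigma_t-\Sigma)b^{(t-1)}\}.
\]
Conditionally on the past, (\ref{e:prod}) bounds the $L$-th moment norm of $v^\top\xi_t$ by $CL^{3/2}n^{-1/2}|v|_2(1+|e_{t-1}|_2)$. Summing squares over the coordinates and using induction gives
\[
\big\|1+|e_t|_2\big\|_L\le C\{L^{3/2}(1+p/n)^{1/2}\}^t.
\]
Now $e_{d+1}=A^{d+1}e_0+\sum_{t=1}^{d+1}A^{d+1-t}\xi_t$. So each coordinate of $e_{d+1}$ has $L$-th moment norm at most
\[
\|\delta^{d+2}\|_L+CL^{3(d+1)/2}(1+p/n)^{d/2}n^{-1/2}.
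\]
Together with (\ref{e:delta}), this proves the first bound.

Given $\mD$, $\mG$ and block $0$, block $t$ is independent of $b^{(t-1)}$. Thus the conditional means of the iterates obey (\ref{e:iter}) with the moments of whole groups in place of blocks. Apply the preceding bound with $n=\lfloor N/(2d+4)\rfloor$, and average over block $0$ by Jensen's inequality.
\end{proof}

\begin{proof}[Upper bound in Theorem~\ref{t:avg}]
Given $\mD$, the subsample estimators are independent with mean $\E(U\mid\mD)$. Therefore
\[
\E(\bar T_j-\beta_j)^2\le\ell^2\{r(N)^2+r(k)^2/m\}\le4\ell^2\{k^{-(d+2)}+v_d(m)\}.\qedhere
\]
\end{proof}

\begin{proof}[Upper bound in Theorem~\ref{t:vote}]
Let $B=100\ell r(k)$. If $m<16^4L$, use the selector $\{j:|T_j|>B/2\}$. By Lemma~\ref{l:mom}, all votes are correct on $\mP(B)$ except with probability at most $mpe^{-L}\le\eta$. Since $m=N^{o(1)}$ in this case, the claimed bound follows.

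Otherwise, use (\ref{e:sel}) and put
\[
a=25\ell r(N)+4B(L/m)^{1/4}\le B/2,\qquad w=\frac{a^2}{16B^2}\in\big[(L/m)^{1/2},\,1/64\big].
\]
Let $[\cdot]_B$ denote truncation to $[-B,B]$. Given $(\mD,\mG)$, the two signs in (\ref{e:sel}) are independent, with means $M=B^{-1}\E([T_j]_B\mid\mD,\mG)$ and $M'$, defined likewise. The probability of selecting $j$ given $\mD$ is thus
\[
\Pi_j=\{1+\E(MM'\mid\mD)\}/2.
\]

Let $b=[\beta_j]_{B/2}$ and $\chi=[b+T_j-\beta_j]_B-(b+T_j-\beta_j)$. Then $|\chi|\le|T_j-\beta_j|1\{|T_j-\beta_j|>B/2\}$, so $\E|\chi|\le Be^{-L}$. Hence $Y=U_j-\beta_j+\E(\chi\mid\mD,\mG)$ satisfies
\[
\Pr(|Y|>a/4)\le(1+8B/a)e^{-L}=N^{O(1)}e^{-L}.
\]
If $\beta_j=0$, then $BM=Y$. If $\beta_j\ge a$, monotonicity of truncation gives $BM\ge b+Y\ge a+Y$. The case $\beta_j\le-a$ is symmetric, and the same statements hold for $M'$. Outside an event of probability $N^{O(1)}e^{-L}$, we therefore have $MM'\le w$ if $\beta_j=0$, and $MM'\ge9w$ if $|\beta_j|\ge a$.

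By Markov's inequality, this event has conditional probability at most $w/2$ given $\mD$, except on datasets of probability $N^{O(1)}e^{-L}$. On the other datasets,
\[
\Pi_j\le\tfrac12+w\ \text{ if }\beta_j=0,\qquad \Pi_j\ge\tfrac12+4w\ \text{ if }|\beta_j|\ge a.
\]
Finally, replace each vote $V\in\{0,1\}$ by a Bernoulli variable with mean $\tau+c_\tau(V-1/2-2w)\in[0,1]$. The new selection probability lies on the correct side of $\tau$ by at least $c_\tau w$. By Hoeffding's inequality and a union bound, the error probability is at most $N^{O(1)}e^{-L}+p\exp(-2c_\tau^2L)\le\eta$. Moreover, $a^2\le N^{o(1)}\{k^{-(d+2)}+v_d(\sqrt m)\}$.
\end{proof}

\begin{proof}[Upper bound in Proposition~\ref{p:quad}]
Given $\mD$, the subsample moments are independent and centered at the full sample moments. Apply (\ref{e:rio}) and (\ref{e:prod}) with $q=2L$. Except with probability $\eta$, all entries of $(\bar\Sigma-\Sigma,\bar\gamma-\gamma)$ are at most $\omega=CL^2\{(mk)^{-1/2}+N^{-1/2}\}$ in modulus. The support of $\widehat\beta$ in Lemma~\ref{l:pilot} is then $\mM_T$ whenever $a>Cs\omega$.
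\end{proof}

\section{Proofs of the Lower Bounds}

For a voting rule, let $f_I$ be the probability that variable $1$ is selected, given subsample $I$ and its observations. Let $\Pi=\E_If_I$, where $\E_I$ averages over $I$. Then $\Pr(1\in\widehat\mM\mid\mD)=G(\Pi)$, where
\[
G(\pi)=\Pr\{{\rm Bin}(m,\pi)\ge m\tau_1\}.
\]
We may assume $0<\tau_1\le1$, since otherwise the decision on variable $1$ is constant. Then $G$ is an increasing, $m$-Lipschitz bijection of $[0,1]$.

\subsection{Bounds without Hidden Variables}

For $|b|\le1$, let $P_b$ be the law under which $x$ has independent uniform signs as entries, and $y=\epsilon x_1$, with $\epsilon$ an independent sign of mean $b$. It belongs to $\mP(|b|)$ and has $\beta=(b,0,\ldots,0)^\top$.

\begin{proof}[Proof of Theorem~\ref{t:const}]
Let $\vartheta=\max(2k/N,ka^2)$. We may assume $\vartheta\le1$. Regard $f_I$ as a function of $\epsilon=(\epsilon_i)$ and the covariates. Let $f_I^e(\epsilon)=\{f_I(\epsilon)+f_I(-\epsilon)\}/2$ and $\Pi^e=\E_If_I^e$. Since $\Pi^e$ lies between $\Pi(\epsilon)$ and $\Pi(-\epsilon)$, the error bounds at $P_0$, $P_a$ and $P_{-a}$ give
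\begin{equation}\label{e:sym}
\E_0G(\Pi^e)\le1/4,\qquad\E_aG(\Pi^e)\ge3/4.
\end{equation}

Condition on the covariates, whose law does not depend on $b$. Expand $f_I^e=\sum_{J\subset I}\widehat f_I(J)\epsilon_J$, where $\epsilon_J=\prod_{i\in J}\epsilon_i$. Sets of odd size do not occur. With $\pi=\E_I\widehat f_I(\emptyset)$, Parseval's identity and $0\le f_I^e\le1$ give $\E_I\sum_{J\ne\emptyset}\widehat f_I(J)^2\le\pi(1-\pi)$.

Let $b\in\{0,a\}$, and put $\lambda=k/(N\vartheta)=\min\{1/2,1/(Na^2)\}$. The Gram matrix of the functions $\lambda^{|J|/2}\epsilon_J$ under $P_b$ is the $N$-th tensor power of
\[
\begin{pmatrix}1&\sqrt\lambda\,b\\ \sqrt\lambda\,b&\lambda\end{pmatrix}.
\]
Its norm is at most $(1+2\lambda b^2)^N\le e^2$. Also, $\Pr(J\subset I)\le(k/N)^{|J|}\le\vartheta^2\lambda^{|J|}$ for $|J|\ge2$. For any $g(\epsilon)$ with $\E_bg^2=1$, the Cauchy--Schwarz inequality now yields
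\[
\{\E_b\,g(\Pi^e-\pi)\}^2\le\pi(1-\pi)\,\vartheta^2\sum_J\lambda^{|J|}(\E_b\,g\epsilon_J)^2\le e^2\vartheta^2\pi(1-\pi).
\]
Hence $\E_b(\Pi^e-\pi)^2\le e^2\vartheta^2\pi(1-\pi)$. If $\pi\in\{0,1\}$, then $\Pi^e=\pi$. Otherwise, Pinsker's inequality gives
\[
|G(\Pi^e)-G(\pi)|^2\le\frac{m(\Pi^e-\pi)^2}{2\pi(1-\pi)}.
\]
In both cases, $\E_b|G(\Pi^e)-G(\pi)|\le e\vartheta\sqrt{m/2}$. Averaging over the covariates and using (\ref{e:sym}), we get $1/2\le e\vartheta\sqrt{2m}$. The result follows since $8e^2<60$.
\end{proof}

All rules considered use at most $n=\min(N,mk)$ observations, whose indices are independent of the data. For $b=1/(2\sqrt n)$, the total variation distance between $P_0^n$ and $P_b^n$ is less than $1/2$. The two-point method therefore bounds $a_{\rm quad}^2$, $a_{\rm vote}^2$ and $R_{\rm avg}$ below by $c/n$. This completes the proof of Proposition~\ref{p:quad}. Together with Theorem~\ref{t:const}, it gives
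\begin{equation}\label{e:zero}
R_{\rm avg}\ge c\,v_0(m),\qquad a_{\rm vote}^2\ge c\,v_0(\sqrt m).
\end{equation}

\subsection{Hidden Chains}

Fix $d\ge1$ and assume $p\ge k$. We consider centered Gaussian laws with unit variances. Let $P_\circ$ be the one with identity covariance.

A \emph{chain} consists of distinct positions $l_1,\ldots,l_d\in\{2,\ldots,p\}$ and \emph{links} $w_0,\ldots,w_d$. The links are the covariances between consecutive members of
\[
x_1,\ x_{l_1},\ \ldots,\ x_{l_d},\ y.
\]
We use a fixed number of chains with disjoint positions, and a direct covariance $g$ between $x_1$ and $y$. All other covariances are zero. A chain has \emph{type} $(t,\sigma)$ if its links are $t$ times a vector of signs that is uniform subject to having product $\sigma$. Under all priors below, the positions are uniform among all disjoint placements.

Suppose that the chains have types $(\lambda_lt,\sigma_l)$ with fixed $\lambda_l\in(0,1]$, that $g=O(t^{d+1})$, and that $t\to0$. The covariance matrix is then within $1/2$ of the identity in operator norm, and the law belongs to $\mP$ because $s\to\infty$.

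The covariance matrix within a chain is tridiagonal. For type $(t,\sigma)$, its determinant $\Delta(t)=1+O(t^2)\le1$ does not depend on the signs. The corner entry of its inverse is $(-1)^{d-1}w_1\cdots w_{d-1}/\Delta(t)$. Taking the Schur complement gives
\begin{equation}\label{e:beta}
\beta_1=\frac{g+(-1)^d\sum_l\sigma_l(\lambda_lt)^{d+1}/\Delta(\lambda_lt)}{{\rm Var}(x_1\mid x_2,\ldots,x_p)},
\end{equation}
where the denominator lies in $[1/2,1]$.

The Neumann series for $\Sigma^{-1}\gamma$ shows that the $i$-th hidden variable of chain $l$ has a coefficient of modulus $(\lambda_lt)^{d+1-i}\{1+O(t)\}\ge t^{d+1}$. The leading term comes from its shortest path to $y$. Covariates other than $x_1$ and the hidden variables have coefficient zero. Thus the law belongs to $\mP(t^{d+1})$ whenever $\beta_1=0$ or $|\beta_1|\ge t^{d+1}$.

We need two auxiliary bounds. Let $\phi_S$ be the centered Gaussian density with covariance $S$, extended analytically in $S$.

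\begin{lemma}\label{l:lik}
Fix a dimension and $q\ge2$, and let $\|S-{\rm Id}\|_\op\le1/2$. For complex symmetric $H$, put $\mL_n(H)=\prod_{i=1}^n\phi_{S+H}(z_i)/\phi_S(z_i)$, where the $z_i$ are independent with density $\phi_S$. There is $c>0$, independent of $n$ and $S$, such that
\[
\|\mL_n(H)\|_q\le2,\qquad\|1/\mL_n(H)\|_q\le2\qquad\text{if }\|H\|_\op\le c/\sqrt n.
\]
Each Taylor coefficient of $\mL_n$ at $0$ of total degree $i$ has $q$-th moment norm at most $2(C\sqrt n)^i$.
\end{lemma}

\begin{proof}
For small $H$, we have $|\log\mL_1(H)|\le C\|H\|_\op(1+|z_1|_2^2)$. The part of $\log\mL_1(H)$ that is linear in $H$ has mean zero, and the rest is bounded by $C\|H\|_\op^2(1+|z_1|_2^2)$. Expanding the exponential gives $\E|\mL_1(H)|^{\pm q}\le1+C\|H\|_\op^2$. Taking the $n$-th power proves the first assertion. The second follows from Cauchy's formula and Minkowski's inequality.
\end{proof}

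\begin{lemma}\label{l:deg}
Let $X_1,\ldots,X_n$ and a $\sigma$-field $\mathcal F$ be independent, and fix $r\le n/2$ and $q\ge2$. For each $r$-tuple $\mathbf l$ of distinct indices, let $Y_{\mathbf l}$ depend only on $\mathcal F$ and $(X_l)_{l\in\mathbf l}$. Suppose that $Y_{\mathbf l}$ integrates to zero in each such $X_l$, and that $\|Y_{\mathbf l}\|_q\le M$. Then the average of all the $Y_{\mathbf l}$ has $q$-th moment norm at most $C_{q,r}Mn^{-r/2}$.
\end{lemma}

\begin{proof}
Let $Y_J$ be the sum over the orderings of a set $J$. Grouping the sets by their largest element $j$ produces martingale differences. Apply (\ref{e:rio}), and then argue by induction on $r$ within each group, with $X_j$ added to $\mathcal F$. This gives $\|\sum_JY_J\|_q^2\le(q-1)^r\binom nr(r!M)^2$. Divide by the square of the number of tuples.
\end{proof}

In both applications, $X_l$ is column $l$ of the design. Integrating a likelihood ratio over a hidden column gives the ratio for the remaining columns, which does not involve the links of that column. Hence any part of the ratio that is odd in every link integrates to zero in every hidden column.

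\begin{lemma}\label{l:two}
Take $h\in\{1,2\}$ chains and $g=0$. Let all links have modulus $t\le c/\sqrt k$, with signs that are uniform subject to their total product being $\pm1$. Let $q_\pm$ be the resulting mixture densities of $k$ observations relative to $P_\circ$. Then
\[
\Gamma_h:=\E_\circ\frac{(q_+-q_-)^2}{q_++q_-}\le C\Big\{\frac{(kt^2)^{d+1}}{p^d}\Big\}^h.
\]
\end{lemma}

\begin{proof}
For fixed positions, half the difference of the two densities is the sum of the Taylor terms of $\mL_k$ that are odd in all $h(d+1)$ links, with each link set to $t$. By Lemma~\ref{l:lik}, its fourth moment norm is at most $C(\sqrt kt)^{h(d+1)}$. By Lemma~\ref{l:deg}, averaging over the positions gives
\[
\|q_+-q_-\|_4\le C(\sqrt kt)^{h(d+1)}p^{-hd/2}.
\]
Jensen's inequality and Lemma~\ref{l:lik} give $\|1/q_+\|_2\le2$. Finally, $\Gamma_h\le\|q_+-q_-\|_4^2\|1/q_+\|_2$.
\end{proof}

The next lemma handles every polynomial number of subsamples. Its remainder depends on $k$, whereas the size of its weight depends on $N$.

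\begin{lemma}\label{l:imit}
Fix integers $D\ge d+2$ and $q\ge4$. Suppose that $\sqrt kt\to0$ and $\zeta:=(\sqrt Nt)^{d+1}p^{-d/2}\le1$. There are priors $\Xi_0$ and $\Xi_1$ on $\mP(t^{d+1})$, and a function $W$ of the law $P$ and the full sample, with the following properties.

(1) Under $\Xi_0$, $\beta_1=0$. Under $\Xi_1$, $\beta_1$ has a constant sign and $|\beta_1|\ge t^{d+1}$.

(2) Under every $P$ in the support of $\Xi_1$, $\E W=0$ and $\|W\|_q\le C\zeta$.

(3) For every function $f$ of any $k$ of the observations,
\[
\big|\E_{\Xi_0}f-\E_{\Xi_1}\{f(1+W)\}\big|\le C(\sqrt kt)^{D+1}(\E_\circ f^2)^{1/2},
\]
provided that the right side is finite.
\end{lemma}

\begin{proof}
\emph{The priors.} Expand the following function of $u$, repeating terms according to their integer coefficients:
\[
\prod_{i=d+2}^D(1-2^{i}2^{-u})=\sum_{l=1}^h\sigma_l\lambda_l^u,\qquad\sigma_l=\pm1,\quad0<\lambda_l\le1.
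\]
The number $h$ depends only on $d$ and $D$. We have
\begin{equation}\label{e:match}
\sum_l\sigma_l\lambda_l^i=0\quad(d+2\le i\le D),\qquad c_*:=\sum_l\sigma_l\lambda_l^{d+1}\in\mathbb Z\setminus\{0\}.
\end{equation}
Let $\Xi_1$ have $h$ chains of types $(\lambda_lt,\sigma_l)$, and let $\Xi_0$ have types $(\lambda_lt,-\sigma_l)$. The signs are independent across chains. In both priors take
\[
g=(-1)^d\sum_l\sigma_l(\lambda_lt)^{d+1}/\Delta(\lambda_lt)=(-1)^dc_*t^{d+1}\{1+O(t^2)\}.
\]
The numerator of (\ref{e:beta}) is $0$ under $\Xi_0$ and $2g$ under $\Xi_1$, which proves (1). From now on, $g$ is held at this value.

\emph{An algebraic identity.} Assume $\E_\circ f^2=1$. For $n\le h+D$, let $F_n(t_1,\epsilon_1;\ldots;t_n,\epsilon_n)$ be the expectation of $f$ under the prior with $n$ chains of types $(t_l,\epsilon_l)$ and direct covariance $g$. By Lemma~\ref{l:lik}, it is analytic and bounded by $2$ on the polydisc $|t_l|\le c/\sqrt k$. It is symmetric under permutations of the chains, and it reduces to $F_{n-1}$ when $t_n=0$.

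Consider a monomial of degree $i$ in the links of chain $l$. Its average over the signs is $t_l^i$ if all exponents are even, $\epsilon_lt_l^i$ if all are odd, and zero otherwise. Thus $\epsilon_l$ occurs only with powers $t_l^i$ for which $i\ge d+1$.

Introduce commuting indeterminates $A_i$ and $O_i$, and the formal series
\[
Z(u,\epsilon)=1+\sum_{i\ge1}u^iA_i+\epsilon\sum_{i\ge d+1}u^iO_i.
\]
Define a linear functional $\Lambda$ on the polynomials of degree at most $h+D$ in these indeterminates. On a product of $n$ indeterminates, its value is the Taylor coefficient of $F_n$ obtained by extracting $t_l^i$ if the $l$-th factor is $A_i$, and $\epsilon_lt_l^i$ if it is $O_i$. Symmetry makes $\Lambda$ well defined. By the reduction property, the Taylor series of $F_n$ is $\Lambda\prod_{l\le n}Z(t_l,\epsilon_l)$.

As formal series,
\[
\log Z(u,\epsilon)-\log Z(u,-\epsilon)=2\epsilon\sum_{i\ge d+1}u^i\widetilde O_i
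\]
for polynomials $\widetilde O_i$ in the indeterminates, with $\widetilde O_{d+1}=O_{d+1}$. Substitute $(\lambda_lu,\sigma_l)$, sum over $l$ using (\ref{e:match}), and exponentiate. Modulo $u^{D+1}$, we obtain
\begin{equation}\label{e:alg}
\prod_{l=1}^hZ(\lambda_lu,-\sigma_l)\equiv\prod_{l=1}^hZ(\lambda_lu,\sigma_l)\sum_{n=0}^D\frac{(-2c_*u^{d+1}O_{d+1})^n}{n!}.
\end{equation}

\emph{The remainder.} Let $\Phi_n(u)$ be the coefficient of $\prod_{l=h+1}^{h+n}\epsilon_lt_l^{d+1}$ in $F_{h+n}$ when the first $h$ chains have types $(\lambda_lu,\sigma_l)$. Applying $\Lambda$ to (\ref{e:alg}) shows that
\[
\mathcal E(u)=F_h(\lambda_1u,-\sigma_1;\ldots;\lambda_hu,-\sigma_h)-\sum_{n=0}^D\frac{(-2c_*u^{d+1})^n}{n!}\Phi_n(u)
\]
has a zero of order at least $D+1$ at the origin. On $|u|\le c/\sqrt k$, Cauchy's estimate gives $|\Phi_n(u)|\le Ck^{n(d+1)/2}$, so $|\mathcal E(u)|\le C$. By Schwarz's lemma,
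\begin{equation}\label{e:rem}
|\mathcal E(t)|\le C(\sqrt kt)^{D+1}.
\end{equation}

\emph{The weight.} Fix $P$ in the support of $\Xi_1$, and place $n\ge1$ new chains on its unused columns. Form the likelihood ratio $\mL_N$ of all $N$ observations relative to $P$. Differentiate it once in each of the $n(d+1)$ new links at zero, and average over the placements. Call the result $W_n$.

The unused columns are independent standard normal under $P$, and the derivative integrates to zero in each new hidden column. Lemmas~\ref{l:lik} and \ref{l:deg} therefore give
\[
\E W_n=0,\qquad\|W_n\|_q\le C\big(N^{(d+1)/2}p^{-d/2}\big)^n.
\]
By the rule for averaging signs, the coefficient of $\epsilon_lt_l^{d+1}$ is the mixed first derivative in all links of chain $l$. Hence $\Phi_n(t)=\E_{\Xi_1}(fW_n)$. Differentiation under the integral is justified by Lemma~\ref{l:lik}, since H\"older's inequality gives $\E_P|f|^{3/2}<\infty$. Set
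\[
W=\sum_{n=1}^D\frac{(-2c_*t^{d+1})^n}{n!}W_n .
\]
This does not depend on $f$ and satisfies (2). Inequality (\ref{e:rem}) is (3).
\end{proof}

\subsection{Completion of the Proofs of Theorems \ref{t:vote} and \ref{t:avg}}

We first record what a successful rule must satisfy. Let $\pi_0=G^{-1}(1/4)$ and $\pi_1=G^{-1}(3/4)$, so that $\pi_1-\pi_0\ge1/(2m)$. If a voting rule has error at most $\eta$ on $\mP(a)$, then Markov's inequality gives, on that class,
\begin{equation}\label{e:edge}
\Pr(\Pi>\pi_0)\le4\eta\ \text{ if }\beta_1=0,\qquad\Pr(\Pi<\pi_1)\le4\eta\ \text{ if }\beta_1\ne0.
\end{equation}
Next, let an averaging rule have maximal risk $R<\infty$, and let $T_1$ be the first coordinate of its estimator on one random subsample. Conditional independence given $\mD$ yields
\begin{equation}\label{e:bv}
|\E T_1-\beta_1|\le\sqrt R,\qquad\E(T_1-\beta_1)^2\le mR.
\end{equation}
Lemma~\ref{l:two} remains valid if $I$ and the independent randomization are appended to the $k$ observations.

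\emph{The Monte Carlo term.} Take $h=1$ for averaging and $h=2$ for voting. Put $u=m^{1/h}$, and choose $t$ by
\[
t^{2(d+1)}=c'\min\Big\{k^{-(d+1)},\ \frac{(p/k)^d}{uk}\Big\},
\]
where $c'$ is a small constant. Lemma~\ref{l:two} gives $m\Gamma_h\le Cc'$.

For one chain, (\ref{e:beta}) shows that $\beta_1$ has opposite signs under the two priors, with $t^{d+1}\le|\beta_1|\le4t^{d+1}$. If $R\le t^{2(d+1)}/4$, then (\ref{e:bv}) and the Cauchy--Schwarz inequality imply
\[
t^{2(d+1)}\le(\E_+T_1-\E_-T_1)^2\le\Gamma_1(\E_+T_1^2+\E_-T_1^2)\le Cm\Gamma_1t^{2(d+1)}.
\]
This is false for small $c'$.

For two chains, $\beta_1=0$ if the total sign is negative, and $|\beta_1|\ge t^{d+1}$ if it is positive. If a voting rule succeeded on $\mP(t^{d+1})$, then (\ref{e:edge}) would give $\E_-\Pi\le\pi_0+4\eta$ and $\E_+\Pi\ge\pi_1-4\eta$. Thus
\[
G(\E_+\Pi)-G(\E_-\Pi)\ge1/2-8m\eta\ge1/4.
\]
On the other hand, $\E_\pm\Pi$ is the probability of a vote under $q_\pm$. The left side is therefore at most the total variation distance between the $m$-fold products of $q_+$ and $q_-$. By the Hellinger bound, this is at most $(m\Gamma_2)^{1/2}$, a contradiction for small $c'$.

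Let $\mathcal V$ denote $R_{\rm avg}$ or $a_{\rm vote}^2$, as appropriate. We have proved
\begin{equation}\label{e:mc}
\mathcal V\ge c\min\Big\{k^{-(d+1)},\ \frac{(p/k)^d}{uk}\Big\}.
\end{equation}

\emph{The sampling term.} Fix $\varepsilon>0$, and now choose
\[
t^{2(d+1)}=N^{-\varepsilon}\min\Big\{k^{-(d+1)},\ \frac{(p/N)^d}{N}\Big\}.
\]
Then $\zeta\le N^{-\varepsilon/2}$ and $\sqrt kt\le N^{-\varepsilon/(2d+2)}$. Since $m$ is at most polynomial in $N$, we can fix $D$ and $q$ in Lemma~\ref{l:imit} so that
\[
m(\sqrt kt)^{D+1}\to0,\qquad m^{1/q}\zeta\to0.
\]
The weight $W$ is the same for every subsample. So part (3) of the lemma can be averaged over $I$ and over the randomization.

For averaging, (\ref{e:bv}) gives $\E_\circ T_1^2\le mR$. Since $W$ has mean zero under each law in the support of $\Xi_1$,
\[
t^{d+1}\le|\E_{\Xi_1}\beta_1|\le|\E_{\Xi_0}\bar T_1|+\big|\E_{\Xi_1}\{(\bar T_1-\beta_1)(1+W)\}\big|+o(\sqrt R)\le\{2+o(1)\}\sqrt R.
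\]

For voting, suppose that a rule succeeds on $\mP(t^{d+1})$. Put $X=\Pi-\pi_0$ and $M=\E_{\Xi_1}|X|$. By (\ref{e:edge}),
\[
\E_{\Xi_0}X\le4\eta,\qquad\E_{\Xi_1}X\ge M-8\eta,\qquad M\ge1/(4m).
\]
Since $|X|\le1$, H\"older's inequality gives
\[
|\E_{\Xi_1}XW|\le M^{1-1/q}\|W\|_q\le C(4m)^{1/q}\zeta M=o(M).
\]
Apply Lemma~\ref{l:imit}(3) to $f_I-\pi_0$ and average over $I$. This yields $\{1-o(1)\}M\le12\eta+o(1/m)=o(1/m)$, which contradicts $M\ge1/(4m)$. As $\varepsilon$ is arbitrary, in both cases
\begin{equation}\label{e:samp}
\mathcal V\ge N^{-o(1)}\min\Big\{k^{-(d+1)},\ \frac{(p/N)^d}{N}\Big\}.
\end{equation}

\emph{Combining the bounds.} Use (\ref{e:zero}), (\ref{e:mc}), (\ref{e:samp}) and $(1+w)^d\le2^d(1+w^d)$. If $p<k$ or $d=0$, then (\ref{e:zero}) alone suffices. For each fixed $d\ge0$, we obtain
\[
\mathcal V\ge N^{-o(1)}\min\{k^{-(d+1)},v_d(u)\}.
\]
Let $d$ be the least nonnegative integer with $v_d(u)\ge k^{-(d+2)}$. It is at most $\lceil1/\kappa\rceil$, so the last bound applies to it. Clearly $\Psi(u)\le2v_d(u)$. If $d\ge1$, minimality gives $\Psi(u)\le k^{-(d+1)}+v_{d-1}(u)\le2k^{-(d+1)}$. If $d=0$, then $\Psi(u)\le2v_0(u)\le4/k$. Hence $\mathcal V\ge N^{-o(1)}\Psi(u)$, with $u=m$ for averaging and $u=\sqrt m$ for voting. \qed

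\end{document}
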